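# SEL: Certifying the Entropy of Text Generators by Seed Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can improve its generative perplexity by giving up entropy, and $n$ generated texts can certify only about $2\log n$ nats of it. We show how to read the entropy off the random seed instead. The evaluator supplies a Gaussian seed with one entry per position and token. The seed logit SEL is the mean logit of the entries that belong to the emitted tokens. For every generator, an explicit function of SEL is a lower bound on the entropy per token $h$. Our main theorem is the reverse inequality $h\le\mathrm{SEL}$ for the exact probability flow of an arbitrary distribution of one-hot encoded texts. Inequalities of this type were known for samplers defined by a maximization. The certificate therefore loses at most $1+\log_+h$ nats per token for exact one-hot flows, optimal transport maps and Gumbel-max samplers with a deterministic schedule. It is stable under token errors, and the number of samples it needs does not depend on the text length $L$. For large vocabularies and lengths, every certificate that is valid for all generators and uses at most $e^{L/10}$ independent seed–text pairs loses $\log h-O(1)$ on some autoregressive model.

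## 1 Introduction

Flow-based language models turn Gaussian noise into text by solving an ordinary differential equation. Distilled flow maps do so in a single network evaluation (Lee et al., 2026). Such a sampler does not report the probability of its output, so it is usually judged by the perplexity of its samples under a reference model. The logarithm of this generative perplexity is the sum of two terms: the divergence from the reference model and the entropy of the generator. Without the second term, a good model cannot be told from a collapsed one.

Kornhardt et al. (2026) demonstrate this failure and propose SOL, a distance between text distributions that is computed from samples. SOL detects a collapse onto few texts. However, no function of $n$ texts detects a collapse onto a random list of many more than $n^2$ texts. For $5{,}000$ samples of length $1{,}024$, this limits the certifiable entropy to about $0.02$ nats per token.

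An evaluator who runs a sampler also holds the seeds. We look for a score that

1. uses only generated texts and their seeds,
2. gives a lower bound on the entropy of every generator,
3. is close to the entropy for the standard samplers, including deterministic flows,
4. can be estimated from a number of samples independent of the length, and
5. needs no further network evaluation.

The difficulty is requirement 3. The probability flow couples all positions through the data distribution. It does not maximize a perturbed score, and in general it is not an optimal transport map (Lavenant and Santambrogio, 2022). It could conceivably scramble the seed so that no simple statistic links seed and text. We prove that it never does: the seed entries of the emitted tokens are large enough to account for the entire entropy.

**Contributions.**

1. We prove that the entropy of any distribution on $\{0,1\}^D$ is at most the expected sum of the seed logits selected by its exact probability flow. Equality holds for product distributions (Theorem 4.3).
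2. We obtain an entropy certificate that is valid for every generator. It loses at most $1+\log_+h$ nats per token for the three kinds of samplers in Section 2 (Corollary 4.5).
3. We show that this loss is optimal up to an additive constant on autoregressive models, for large vocabularies and lengths and at most $e^{L/10}$ independent seed–text pairs (Theorem 4.7).

## 2 Preliminaries

Let $\mathcal V$ be a vocabulary of $V$ tokens. We identify a text $\mathbf x\in\mathcal V^L$ with its one-hot encoding in $\{0,1\}^D$, where $D=LV$. Entropies are in nats, $h_2$ is the binary entropy, and $\log_+y:=\log\max\{y,1\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi:=1-\Phi$.

**Generators.** A *generator* $G$ receives a seed $Z\sim\mathcal N(0,I_D)$ and returns a text $X$. It may use further independent randomness. Its output law is $p_{\rm gen}$, and its entropy per token is $h(G):=H(p_{\rm gen})/L$.

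**Gumbel-max samplers.** A *Gumbel-max sampler* fills the positions one at a time. As a deterministic function of the tokens placed so far, it selects an empty position $l$ and a law $q$ on $\mathcal V$. It then places the token
$$
\operatorname*{argmin}_{a\in\mathcal V}\ E_{l,a}/q(a),\qquad E_{l,a}:=-\log\Phi(Z_{l,a}),
$$
which has law $q$. Every autoregressive model can be sampled in this way. The same holds for masked diffusion models with a deterministic unmasking rule and no remasking, also when several tokens are placed per network evaluation.

**Optimal transport maps.** An *optimal transport map* is a generator of the form
$$
G(z)=\operatorname*{argmax}_{\mathbf x}\ \langle z,\mathbf x\rangle+\phi(\mathbf x),\qquad \phi:\mathcal V^L\to\mathbb R\cup\{-\infty\},\quad\phi\not\equiv-\infty .
$$

**Probability flows.** Let $p$ be a law on $\{0,1\}^D$, and let $X\sim p$ and $N\sim\mathcal N(0,I_D)$ be independent. For $s\ge0$, set
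$$
U_s:=sX+N,\qquad m(s,u):=\mathbb E[X\mid U_s=u].
$$
The *probability flow* and the *flow map* of $p$ are
$$
\dot u(s)=m(s,u(s)),\quad u(0)=Z,\qquad G_p(Z):=\lim_{s\to\infty}u(s)/s. \tag{1}
$$
The limit exists almost surely and has law $p$, see Lemma A.1. The flow matching equation for the path $Y_t=tX+(1-t)N$ becomes (1) under the substitution $s=t/(1-t)$, $u=Y_t/(1-t)$. Thus $G_p$ is the map that one-hot flow models and their distilled versions approximate.

## 3 Current Evaluation Methods for Diversity

### 3.1 Perplexity-Based Methods

For a reference model $p_{\rm ref}$, the generative perplexity satisfies
$$
\log\operatorname{GenPPL}=h(G)+\tfrac1L\operatorname{KL}(p_{\rm gen}\,\|\,p_{\rm ref}). \tag{2}
$$
In practice, $h(G)$ is replaced by the entropy of the token frequencies inside one text (Pynadath et al., 2026). This proxy does not measure variation between texts. Any attainable pair of values of the two scores is already attained by a law on at most three texts (Jiang et al., 2026). See also Franca and Tong (2026).

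### 3.2 Methods That See Only Texts

MAUVE (Pillutla et al., 2021) and SOL compare whole distributions, but they share a known limit (Arora et al., 2017; McAllester and Stratos, 2020). Draw a list of $M$ texts from $p$, and let a generator return a random entry of this list. Its entropy is at most $\log M$. Averaged over the list, $n$ of its outputs are within total variation $n^2/(2M)$ of $n$ independent samples from $p$. Certifying a fixed positive entropy per token from texts alone therefore takes a number of samples exponential in $L$.

## 4 Evaluation of Language Models by Seed Logits

### 4.1 SEL: The Seed Logit

Let $\chi(z):=\log(\Phi(z)/\bar\Phi(z))$, applied entrywise to vectors. We define
$$
\mathrm{SEL}(G):=\frac1L\,\mathbb E\langle\chi(Z),X\rangle .
$$
At each position, this looks up the seed entry of the emitted token and takes its logit. The estimator $\widehat{\mathrm{SEL}}_n$ is the average over $n$ independent seed–text pairs. Further, let
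$$
J(S):=\sup_{0<t<1}\Big(tS-\log\frac{\pi t}{\sin\pi t}\Big).
$$
The function $J$ is nonnegative, nondecreasing and $1$-Lipschitz, and it is positive for $S>0$.

**Proposition 4.1.** *Every generator satisfies $h(G)\ge J(\mathrm{SEL}(G))$. Moreover, $J(S)\ge S-1-\log_+S$ for $S\ge0$.*

We call $J(\mathrm{SEL}(G))$ the *certificate*. It remains valid when the generator is designed to maximize the score.

**Proposition 4.2.** *For every generator,*
$$
\mathbb E\big|\widehat{\mathrm{SEL}}_n-\mathrm{SEL}(G)\big|^2\le\frac{(\log V+3)^2}{n}.
$$
*If two generators $G,G'$, run on the same seed, differ in an expected fraction of at most $\varepsilon\in(0,1]$ of the positions, then*
$$
|\mathrm{SEL}(G)-\mathrm{SEL}(G')|\le\omega(\varepsilon):=2\varepsilon\log(2eV/\varepsilon).
$$

Both proofs are standard and are given in Appendix A.1.

### 4.2 An Entropy Inequality for Probability Flows

Our main result holds on the whole binary cube and needs no assumption on the data distribution.

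**Theorem 4.3.** *For every probability measure $p$ on $\{0,1\}^D$, the flow map (1) satisfies*
$$
H(p)\le\mathbb E\langle\chi(Z),G_p(Z)\rangle .
$$
*Equality holds if $p$ is a product measure.*

The proof, given in Appendices A.2–A.4, has two parts. First, the noise left at the end of the flow has the same law as the seed. This turns the right-hand side into a time integral, which we bound from below by weighted errors of binary tests. Second, the entropy is a time integral of squared denoising errors. We compare the cumulative integrals as functions of the probability that the other coordinates assign to the current one. Their difference is concave by the Neyman–Pearson lemma, and this concavity absorbs all dependence between coordinates.

For the other two kinds of samplers, the same inequality is a variant of known results, see Appendix B. Short proofs are included in Appendix A.5.

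**Proposition 4.4.** *Gumbel-max samplers and optimal transport maps satisfy $h(G)\le\mathrm{SEL}(G)$.*

Combining these statements with the monotonicity and Lipschitz continuity of $J$ gives the following.

**Corollary 4.5.** *Let $G$ be the flow map of a text distribution, a Gumbel-max sampler or an optimal transport map. With $h=h(G)$,*
$$
h-1-\log_+h\ \le\ J(\mathrm{SEL}(G))\ \le\ h\ \le\ \mathrm{SEL}(G).
$$
*If $G'$ is any generator that differs from $G$ on the same seed in an expected fraction of at most $\varepsilon$ of the positions, then*
$$
h-1-\log_+h-\omega(\varepsilon)\ \le\ J(\mathrm{SEL}(G'))\ \le\ h(G').
$$

By (2), the seeds also bound the divergence from the reference model:
$$
\log\operatorname{GenPPL}-\mathrm{SEL}(G)\ \le\ \tfrac1L\operatorname{KL}(p_{\rm gen}\|p_{\rm ref})\ \le\ \log\operatorname{GenPPL}-J(\mathrm{SEL}(G)).
$$
The upper bound holds for every generator. The lower bound holds for the three kinds of samplers in Corollary 4.5.

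Few-step models can also be built by *reflow* (Liu et al., 2023). It replaces a seed–text pair $(Z,X)$ by the endpoints of the equation $\dot u=\mathbb E[X\mid Z+sX=u]$. Whenever this equation is well posed, the next proposition shows that reflow preserves the inequality $h\le\mathrm{SEL}$.

**Proposition 4.6.** *Let $(Z,X)$ be the seed and text of a generator. Let $u$ be a random path with nondecreasing coordinates such that $u(s)$ has the law of $Z+sX$ for all $s\ge0$, and such that $X':=\lim_{s\to\infty}u(s)/s$ exists almost surely. Then $X'$ has the law of $X$, and*
$$
\mathbb E\langle\chi(u(0)),X'\rangle\ge\mathbb E\langle\chi(Z),X\rangle .
$$

### 4.3 Optimality of the Logarithmic Loss

**Theorem 4.7.** *There are arbitrarily large numbers $H$ and, for each of them, a vocabulary such that the following holds for all sufficiently large $L$ and all $n\le e^{L/10}$. Let $C$ be a measurable function of $n$ independent seed–text pairs with values in $[0,\log V]$. Assume that $\mathbb E_G\,C\le h(G)+1$ for every generator $G$. Then some autoregressive Gumbel-max sampler $G$ with $h(G)\in[H,H+1]$ satisfies*
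$$
\mathbb E_G\,C\le h(G)-\log h(G)+5 .
$$

The proof is given in Appendix A.6. For $n\ge(\log V+3)^2$, the statistic $\min\{J(\widehat{\mathrm{SEL}}_n),\log V\}$ satisfies the assumption. On the samplers of Corollary 4.5, its mean is at least $h-\log_+h-2$.

## 5 Examples

The values in this section follow from closed formulas. We ran no experiments on trained models.

**Independent tokens.** Let every position be uniform on a fixed set of $K$ tokens. All three kinds of samplers then select the allowed token with the largest seed entry, and $\mathrm{SEL}=\sum_{j<K}1/j$.

| $K$ | certificate $J(\mathrm{SEL})$ | entropy $h$ | $\mathrm{SEL}$ |
|---:|---:|---:|---:|
| 2 | 0.15 | 0.69 | 1.00 |
| 20 | 1.48 | 3.00 | 3.55 |
| 1000 | 4.59 | 6.91 | 7.48 |

**Mode collapse.** Suppose that the output is replaced by one fixed text with probability $\lambda$, independently of seed and output. Then SEL is multiplied by $1-\lambda$. A generator that draws from a list of $M$ texts has a certificate of at most $(\log M)/L$, however it uses its seed.

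**Limitations.** SEL measures diversity and is not a distance. The logarithmic loss is too coarse to rank models of nearly equal entropy. A low score proves low entropy only for generators covered by Section 4.2, since a diverse generator may ignore the supplied seed. We prove no tightness for learned embeddings, stochastic differential equation samplers, uniform-state diffusion or remasking. Theorem 4.7 does not exclude sharper methods that use adaptive queries, a reference model adapted to the generator, or a promise that the generator is a flow.

## 6 Conclusion

Texts alone certify an amount of entropy that is logarithmic in their number. Together with their seeds, a number of samples independent of the length certifies the entropy per token up to a logarithmic term for the samplers considered here. For exact one-hot probability flows, this rests on the inequality $h\le\mathrm{SEL}$. The certificate itself is valid for every generator and can be reported next to generative perplexity and SOL.

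## A Proofs and Theoretical Details

### A.1 Validity and Stability of the Certificate

**Proof of Proposition 4.1.** Each $\Phi(Z_i)$ is uniform on $(0,1)$. Hence, for $0<t<1$,
$$
\mathbb E\,e^{t\chi(Z_i)}=\int_0^1v^t(1-v)^{-t}\,dv=\frac{\pi t}{\sin\pi t}\le\frac1{1-t}. \tag{3}
$$
Every text has exactly $L$ entries equal to one, so
$$
\mathbb E\big[p_{\rm gen}(X)e^{t\langle\chi(Z),X\rangle}\big]\le\sum_{\mathbf x}p_{\rm gen}(\mathbf x)\,\mathbb E\,e^{t\langle\chi(Z),\mathbf x\rangle}=\Big(\frac{\pi t}{\sin\pi t}\Big)^L .
$$
Jensen's inequality gives $-h(G)+t\,\mathrm{SEL}(G)\le\log(\pi t/\sin\pi t)$, which is the first claim. For $S>1$, the second claim follows from (3) with $t=1-1/S$. For $S\le1$, it follows from $J\ge0$. ∎

**Proof of Proposition 4.2.** Let $M_l:=\max_a|\chi(Z_{l,a})|$. A union bound gives $\mathbb P(M_l>y)\le2Ve^{-y}$. Thus $M_l$ is stochastically dominated by $\log(2V)$ plus a standard exponential variable, and
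$$
\|M_l\|_{L_2}\le\log(2V)+\sqrt2\le\log V+3 .
$$
The score of one pair is at most $L^{-1}\sum_lM_l$ in absolute value. This proves the first claim.

For an event $B$ of probability $b$,
$$
\mathbb E[M_l1_B]\le\int_0^\infty\min\{b,2Ve^{-y}\}\,dy=\omega(b)/2 .
$$
The scores at position $l$ differ by at most $2M_l$, and only on the event that the tokens differ. Since $\omega$ is concave and increasing on $[0,1]$, averaging over $l$ proves the second claim. ∎

### A.2 The Endpoint of the Flow

**Lemma A.1.** *The solution of (1) exists for all $s\ge0$, and $u(s)$ has the law of $U_s$. Almost surely, the limits*
$$
W:=\lim_{s\to\infty}u(s)/s,\qquad R:=\lim_{s\to\infty}\big(u(s)-sW\big)
$$
*exist, and $(W,R)$ has the law of $(X,N)$.*

**Proof.** *Marginals.* We have
$$
m(s,u)=\frac{\sum_xp(x)\,x\,e^{s\langle x,u\rangle-s^2|x|^2/2}}{\sum_xp(x)\,e^{s\langle x,u\rangle-s^2|x|^2/2}}\in[0,1]^D .
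$$
This field is smooth and bounded, and it is Lipschitz in $u$ uniformly on bounded time intervals. So the flow exists for all times. For $f\in C_c^\infty(\mathbb R^D)$,
$$
\frac{d}{ds}\mathbb Ef(U_s)=\mathbb E\langle\nabla f(U_s),m(s,U_s)\rangle .
$$
A continuous curve of probability measures that solves the continuity equation for such a field is the push-forward of its initial value under the flow (Ambrosio et al., 2008, Section 8.1). Hence $u(s)$ has the law of $U_s$.

*Limits.* The probabilities $\mathbb P(|N|_\infty>k/4)$ are summable. By the Borel–Cantelli lemma, almost surely, for all large integers $k$, each $u_i(k)$ lies within $k/4$ of either $0$ or $k$. Since $0\le u_i(k+1)-u_i(k)\le1$, a coordinate cannot switch between these two alternatives. Thus $W_i^k:=1_{\{u_i(k)>k/2\}}$ is eventually constant, with a value that we call $W_i$.

The function $u_i(s)-sW_i$ is monotone, so it has a limit $R_i\in[-\infty,\infty]$. The pair $(W^k,u(k)-kW^k)$ converges almost surely to $(W,R)$. Applied to $U_k$, the same rounding returns $(X,N)$ whenever $|N|_\infty<k/2$. Therefore $(W,R)$ has the law of $(X,N)$. In particular, $R$ is finite and $u(s)/s\to W$. ∎

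### A.3 A Concavity Property of the Binary Gaussian Channel

We use the following formula of Guo et al. (2005). For a bounded random vector $X$ and an independent standard Gaussian vector $N$,
$$
I(X;sX+N)=\int_0^sr\,\mathbb E\big|X-\mathbb E[X\mid rX+N]\big|^2\,dr. \tag{4}
$$
For $\eta\in[0,1]$ and $s\ge0$, write $f_0(u):=\varphi(u)$, $f_1(u):=\varphi(u-s)$ and $f:=\eta f_1+(1-\eta)f_0$. Define
$$
A(\eta,s):=\int f_0f_1\min\Big\{\frac{\eta}{\bar\Phi(u)},\frac{1-\eta}{\Phi(u-s)}\Big\}\,du,
\qquad
B(\eta,s):=s\,\eta(1-\eta)\int\frac{f_0f_1}{f}\,du .
$$
Both functions are continuous in $\eta$. Since $\varphi(u)/\bar\Phi(u)\le|u|+1$, we have $0\le A\le s+2$. The quantity $B/s$ is the mean posterior variance of a Bernoulli$(\eta)$ input, so $0\le B\le s/4$.

**Lemma A.2.** *For every $s\ge0$, the function*
$$
\Delta(\eta,s):=\int_0^s\big(A(\eta,r)-B(\eta,r)\big)\,dr
$$
*is concave and nonnegative in $\eta\in[0,1]$.*

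**Proof.** Fix $s>0$, and set $F(\eta):=\int_0^sA(\eta,r)\,dr$ and $I(\eta):=\int_0^sB(\eta,r)\,dr$.

*The second derivative of $F$.* Substitute $\alpha=\bar\Phi(u)$ and $\beta=\Phi(u-r)$. The Jacobian is $\varphi(u)\varphi(u-r)$. The strip $\mathbb R\times(0,s)$ is mapped onto the region
$$
0<\alpha<1,\qquad\beta_s(\alpha)<\beta<1-\alpha,\qquad\text{where }\ \beta_s(\alpha):=\Phi(\bar\Phi^{-1}(\alpha)-s).
$$
Next, substitute $(\alpha,\beta)=(\rho\theta,\rho(1-\theta))$, which has Jacobian $\rho$. For $\theta\in(0,1)$, the function $\rho\mapsto\rho(1-\theta)-\beta_s(\rho\theta)$ is strictly increasing on $[0,1]$, negative at $0$ and positive at $1$. Its zero $\rho_s(\theta)$ is continuous in $\theta$, and the region becomes $\rho_s(\theta)<\rho<1$. Hence
$$
\begin{aligned}
F(\eta)&=\int_0^1\big(1-\rho_s(\theta)\big)\min\Big\{\frac\eta\theta,\frac{1-\eta}{1-\theta}\Big\}\,d\theta\\
&=(1-\eta)\int_0^\eta\frac{1-\rho_s(\theta)}{1-\theta}\,d\theta+\eta\int_\eta^1\frac{1-\rho_s(\theta)}{\theta}\,d\theta .
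\end{aligned}
$$
It follows that $0\le F\le h_2$ and, for $\eta\in(0,1)$,
$$
F''(\eta)=-\frac{1-\rho_s(\eta)}{\eta(1-\eta)}. \tag{5}
$$

*The second derivative of $I$.* By (4), $I(\eta)$ is the mutual information of the channel with a Bernoulli$(\eta)$ input. Thus $0\le I\le h_2$ and
$$
I(\eta)=-\int f\log f-\tfrac12\log(2\pi e),\qquad I''(\eta)=-\int\frac{(f_1-f_0)^2}{f}.
$$
Differentiation under the integral is justified because, locally uniformly in $\eta\in(0,1)$, the ratio $|f_1-f_0|/f$ is bounded and $|\log f|$ grows at most quadratically.

Let $\tau:=\eta f_1/f$ be the posterior probability of the input $1$, and let $\kappa:=\int f_0f_1/f$. Then
$$
\int\tau f_0=\eta\kappa,\qquad\int(1-\tau)f_1=(1-\eta)\kappa. \tag{6}
$$
Since $\tau-\eta=\eta(1-\eta)(f_1-f_0)/f$, we obtain
$$
I''(\eta)=-\frac{\int\tau\,(f_1-f_0)}{\eta(1-\eta)}=-\frac{1-\kappa}{\eta(1-\eta)}. \tag{7}
$$
In particular, $\kappa\le1$.

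*Comparison.* Regard $\tau$ as a randomized test of $f_0$ against $f_1$. Its two error probabilities are given by (6). By the Neyman–Pearson lemma, a test with first error $\alpha$ has second error at least $\beta_s(\alpha)$. Hence $(1-\eta)\kappa\ge\beta_s(\eta\kappa)$, that is, $\kappa\ge\rho_s(\eta)$. Now (5) and (7) give $(F-I)''\le0$. Since $|F-I|\le h_2$, the difference is continuous on $[0,1]$ and vanishes at both endpoints. It is therefore concave and nonnegative. ∎

### A.4 Proof of Theorem 4.3

Fix a coordinate $i$, and let $W=G_p(Z)$ and $R$ be as in Lemma A.1.

*Conservation of the noise law.* Write $\chi=\psi_0+\psi_1$ with the increasing functions $\psi_0:=-\log\bar\Phi$ and $\psi_1:=\log\Phi$. Both are integrable under the normal law. Since $Z_i$ and $R_i$ have the same law,
$$
\mathbb E\big[W_i(\psi_0(Z_i)-\psi_0(R_i))\big]=\mathbb E\big[(1-W_i)(\psi_0(R_i)-\psi_0(Z_i))\big].
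$$
Since $R_i$ is independent of $W_i$ and $\chi$ is odd, $\mathbb E[W_i\chi(R_i)]=0$. Therefore
$$
\mathbb E[W_i\chi(Z_i)]=\mathbb E\Big[(1-W_i)\big(\psi_0(R_i)-\psi_0(Z_i)\big)+W_i\big(\psi_1(Z_i)-\psi_1(R_i)\big)\Big].
$$
If $W_i=0$, then $u_i(s)$ increases from $Z_i$ to $R_i$ at speed $m_i$. If $W_i=1$, then $u_i(s)-s$ decreases from $Z_i$ to $R_i$ at speed $1-m_i$. By Tonelli's theorem,
$$
\begin{aligned}
\mathbb E[W_i\chi(Z_i)]&=\int_0^\infty\mathbb E\Big[(1-W_i)\,m_i\,\psi_0'(u_i)+W_i\,(1-m_i)\,\psi_1'(u_i-s)\Big]\,ds\\
&\ge\int_0^\infty\mathbb E\min\big\{m_i\,\psi_0'(u_i),\ (1-m_i)\,\psi_1'(u_i-s)\big\}\,ds,
\end{aligned}\tag{8}
$$
where $u_i=u_i(s)$ and $m_i=m_i(s,u(s))$. The last integrand depends only on $u(s)$, so we may replace $u(s)$ by $U_s$.

*Reduction to the binary channel.* Let $U_{s,-i}$ denote $U_s$ without its $i$-th coordinate, and set
$$
\eta_s:=\mathbb P(X_i=1\mid U_{s,-i}).
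$$
Given $U_{s,-i}$, the variable $U_{s,i}$ has the density $f$ of Appendix A.3 with $\eta=\eta_s$. Moreover, $m_if=\eta_sf_1$ and $(1-m_i)f=(1-\eta_s)f_0$. Inserting $\psi_0'=\varphi/\bar\Phi$ and $\psi_1'=\varphi/\Phi$ into (8) gives
$$
\mathbb E[W_i\chi(Z_i)]\ge\int_0^\infty\mathbb EA(\eta_s,s)\,ds. \tag{9}
$$
In the same way,
$$
s\,\mathbb E\big(X_i-m_i(s,U_s)\big)^2=s\,\mathbb E[m_i(1-m_i)]=\mathbb EB(\eta_s,s). \tag{10}
$$

*The information in the other coordinates increases.* Let $r<s$, and let $N'$ be an independent standard Gaussian vector. The pair $(X,U_r)$ has the law of $(X,\tilde U)$, where
$$
\tilde U:=\frac rsU_s+\sqrt{1-r^2/s^2}\,N' .
$$
Hence $\eta_r$ has the law of $\mathbb E[\eta_s\mid\tilde U_{-i}]$. By Jensen's inequality,
$$
\mathbb E\,c(\eta_r)\ge\mathbb E\,c(\eta_s)\qquad\text{for every continuous concave }c:[0,1]\to\mathbb R. \tag{11}
$$

*Comparison of the two integrals.* Let $0=s_0<\dots<s_k=T$. By Lemma A.2 and (11),
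$$
\begin{aligned}
\sum_{j<k}\int_{s_j}^{s_{j+1}}\mathbb E(A-B)(\eta_{s_j},s)\,ds
&=\sum_{j<k}\mathbb E\big[\Delta(\eta_{s_j},s_{j+1})-\Delta(\eta_{s_j},s_j)\big]\\
&\ge\sum_{j<k}\mathbb E\big[\Delta(\eta_{s_{j+1}},s_{j+1})-\Delta(\eta_{s_j},s_j)\big]\\
&=\mathbb E\Delta(\eta_T,T)\ \ge\ 0 .
\end{aligned}
$$
For fixed $(X,N)$, the function $s\mapsto\eta_s$ is continuous. The functions $A$ and $B$ are continuous in $\eta$ and bounded on $[0,1]\times[0,T]$. We let the mesh tend to zero, using dominated convergence, and then let $T\to\infty$. This yields
$$
\int_0^\infty\mathbb EA(\eta_s,s)\,ds\ge\int_0^\infty\mathbb EB(\eta_s,s)\,ds. \tag{12}
$$

*Conclusion.* We combine (9), (12) and (10), sum over $i$, and apply (4):
$$
\mathbb E\langle\chi(Z),W\rangle\ge\int_0^\infty s\,\mathbb E|X-m(s,U_s)|^2\,ds=\lim_{s\to\infty}I(X;U_s)=H(p).
$$
The last equality follows from Fano's inequality, since rounding $U_s/s$ recovers $X$ with probability tending to one.

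*Equality.* For a product measure, (1) splits into scalar equations, whose flows are increasing. Thus $W_i=1_{\{\bar\Phi(Z_i)<p_i\}}$ almost surely, where $p_i=\mathbb P(X_i=1)$. The claim follows from
$$
\mathbb E\big[\chi(Z_i)1_{\{\bar\Phi(Z_i)<t\}}\big]=\int_0^t\log\frac{1-v}{v}\,dv=h_2(t),\qquad t\in[0,1]. \tag{13}
$$
∎

### A.5 Other Samplers and Reflow

**Proof of Proposition 4.4.** *Gumbel-max samplers.* Condition on the tokens placed so far, and let $l$ and $q$ be the selected position and law. The variables $E_{l,a}$ are still independent standard exponentials. The minimum of $E_{l,a}/q(a)$ is a standard exponential variable independent of the minimizer. Given that the minimizer is $a$, the variable $\Phi(Z_{l,a})=e^{-E_{l,a}}$ therefore has the law $\mathrm{Beta}(1/q(a),1)$.

With the digamma function $\Psi$, the expected logit of this law is
$$
\Psi(1/q(a))-\Psi(1)\ge\log(1/q(a)),
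$$
because $\Psi'(y)\ge1/y$. The final text determines all selected positions and laws, so $p_{\rm gen}(X)$ is the product of the $L$ factors $q(a)$. Summing over the steps proves the claim.

*Optimal transport maps.* Since $X$ is a function of $Z$ and the $Z_i$ are independent,
$$
H(X)=\sum_iI(X;Z_i\mid Z_{<i})\le\sum_iI(X;Z_i\mid Z_{-i})=\sum_iH(X\mid Z_{-i}).
$$
Fix $Z_{-i}$. Almost surely, each of the classes $\{x_i=0\}$ and $\{x_i=1\}$ has at most one best text with finite $\phi$, and this text does not depend on $Z_i$. Hence $X$ is determined by $X_i$, and $X_i=1_{\{\bar\Phi(Z_i)<t_i\}}$ almost surely for some $t_i=t_i(Z_{-i})\in[0,1]$. By (13),
$$
H(X\mid Z_{-i})=\mathbb E\,h_2(t_i)=\mathbb E[X_i\chi(Z_i)].
$$
Summing over $i$ proves the claim. ∎

**Proof of Proposition 4.6.** The variables $u(s)/s$ converge in law to $X$, so $X'$ has the law of $X$. Write $Z':=u(0)$, and fix $i$ and $z\in\mathbb R$. If $Z_i'>z$ or $X_i'=1$, then $u_i(s)>z$ for all large $s$. Hence
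$$
\mathbb P(Z_i'>z\text{ or }X_i'=1)\le\lim_{s\to\infty}\mathbb P(u_i(s)>z)=\mathbb P(Z_i>z\text{ or }X_i=1).
$$
The marginals agree, so $\mathbb P(Z_i'>z,\,X_i'=1)\ge\mathbb P(Z_i>z,\,X_i=1)$. Since $\chi$ is increasing, $\mathbb E[X_i'\chi(Z_i')]\ge\mathbb E[X_i\chi(Z_i)]$. Summing over $i$ proves the claim. ∎

### A.6 Proof of Theorem 4.7

We use the strong functional representation lemma (Li and El Gamal, 2018) in the following form. Let $(Z,X)$ be a pair with $Z$ Euclidean and $X$ finitely valued, and let $I=I(Z;X)$. Then there are a random variable $\xi$ independent of $Z$ and a measurable function $\mathsf F$ such that $(Z,\mathsf F(Z,\xi))$ has the law of $(Z,X)$ and
$$
H(\mathsf F(Z,\xi)\mid\xi)\le I+\log(I+1)+4. \tag{14}
$$

*A law with widely spread probabilities.* Fix an integer $k\ge2$. Let $q$ be the law that has, for each $j=1,\dots,k$, exactly $2^j$ symbols of probability $2^{-j}/k$. It has $K=2^{k+1}-2$ symbols and entropy
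$$
H:=\tfrac{k+1}2\log2+\log k\in[1,k].
$$

*One position.* Place these symbols in a vocabulary of size $V\ge K$ by a uniformly random injection $\sigma$. Draw a token $Y$ by the Gumbel-max rule from a seed row $Z\in\mathbb R^V$. By symmetry, $Y$ is uniform and
$$
I_V:=I(Z;Y)=\mathbb E[g_V\log g_V],
$$
where
$$
g_V:=V\,\mathbb P(Y=1\mid Z)=\sum_b\mathbb P(b\text{ wins}\mid\sigma(b)=1,Z)\le K .
$$
Given $Z_1$, each summand is a bounded U-statistic of order $K-1$ in $Z_2,\dots,Z_V$, whose mean does not depend on $V$. Hence $g_V\to g(Z_1)$ in probability as $V\to\infty$, where $g$ is the density of the winning entry $Z_Y$ with respect to the normal law. By bounded convergence, $I_V$ tends to the Kullback–Leibler divergence of the law of $Z_Y$ from $\mathcal N(0,1)$.

To bound this divergence, apply the bijection $z\mapsto-\log(-\log\Phi(z))$. The normal law becomes the Gumbel law, whose density $e^{-y-e^{-y}}$ is unimodal with maximum $1/e$. The entry $Z_Y$ becomes
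$$
T=\log(1/q(b))+\Gamma,
$$
where $b\sim q$ and $\Gamma$ is an independent Gumbel variable. The first summand is uniform on $k$ points with spacing $\log2$. The density of $T$ is therefore at most $(1/\log2+1/e)/k\le2/k$. Using $\mathbb E\Gamma<0.58$, $\mathbb Ee^{-T}\le1$ and $H\le k$, we bound the divergence by
$$
\log(2/k)+\mathbb ET+\mathbb Ee^{-T}\le H-\log H+2.3 .
$$
We fix $V$ so large that $I_V\le H-\log H+2.5$.

*A reference law.* Let $M:=\lceil10n^2\log V\rceil$ and $L_0:=\lceil\log M/\log V\rceil$. Both $\log M$ and $L_0\log V$ are at most $L/5+O(1)$, with constants depending only on $V$. In particular, $L_0\le L$ for large $L$.

Let $\mathsf P$ be the following law of a seed–text pair, with independent positions. Each of the first $L_0$ positions takes the token with the largest seed entry. Each later position follows the one-position law above. Under $\mathsf P$,
$$
I(Z;X)\le L_0\log V+LI_V .
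$$

*A random autoregressive model.* Let $G$ draw its first $L_0$ tokens uniformly by the Gumbel-max rule. For every prefix of length at least $L_0$, choose an independent uniform injection once and for all, and use the corresponding copy of $q$ for the next token. Every realization satisfies $H\le h(G)\le H+1$ for large $L$.

When the $n$ sampled prefixes of length $L_0$ are distinct, no injection is used twice. Averaged over $G$, the law of the $n$ pairs is therefore within total variation $n^2/(2M)$ of $\mathsf P^{\otimes n}$.

*A random generator of lower entropy.* Apply (14) to $\mathsf P$, and fix independent copies $\xi_1,\dots,\xi_M$ of $\xi$. On each call, let $G'$ choose a uniform index $j$ and return $\mathsf F(Z,\xi_j)$. Averaging over the copies gives, for large $L$,
$$
\mathbb E\,h(G')\le\frac{\log M+H(\mathsf F(Z,\xi)\mid\xi)}{L}\le I_V+\tfrac25+o(1)\le H-\log H+3 .
$$
When the $n$ indices are distinct, the averaged law of the pairs is $\mathsf P^{\otimes n}$. So the averaged law for $G'$ is also within total variation $n^2/(2M)$ of $\mathsf P^{\otimes n}$.

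*Conclusion.* The two averaged laws differ by at most $1/(10\log V)$ in total variation, and $0\le C\le\log V$. Hence
$$
\mathbb E\,\mathbb E_G\,C\le\mathbb E\,\mathbb E_{G'}\,C+0.1\le\mathbb E\,h(G')+1.1\le H-\log H+5 .
$$
Some realization of $G$ satisfies the same bound. Since $y-\log y$ is increasing for $y\ge1$ and $h(G)\ge H$, the theorem follows. ∎

## B Extended Related Work

**Perturbation models.** The closest earlier inequality is due to Maji et al. (2014). They bound the entropy of the maximizer of a score with additive Gumbel perturbations by the expected perturbation at the maximizer. Shpakova and Bach (2016) use logistic perturbations for binary variables. The second part of Proposition 4.4 is a variant of this bound. These arguments rely on the maximization, which is not available for the probability flow.

**Watermarks.** The watermark of Aaronson and Kirchner (Aaronson, 2023) uses Gumbel-max sampling and is detected through the seed entries of the emitted tokens. Its signal grows with the entropy. SEL is a statistic of the same kind, and the first part of Proposition 4.4 is a version of their calculation. Goren et al. (2025) observe a strong correlation between initial noise and generated images and use it to verify authorship. Theorem 4.3 gives a lower bound on the expected seed signal of exact flows on binary data.

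**Mutual information bounds.** Proposition 4.1 is the Donsker–Varadhan bound for one explicit test function. Belghazi et al. (2018) use learned test functions of latent variable and output against mode collapse. Our contribution is that one fixed test function is nearly tight for the flow of every text distribution. Aiyer et al. (2026) study more generally which quality measures of generative models can be evaluated from finite samples.

**Flows and Gaussian channels.** Liu et al. (2023) show that rectification does not increase convex transport costs, and they quantify the decrease of the quadratic cost. Proposition 4.6 is a counterpart of their monotonicity for binary data. Formula (4) yields the entropy when the exact denoiser is available, whereas the validity of our certificate needs neither a denoiser nor its exactness. Conditioning on all coordinates but one, as in (10), follows the generalized area theorem of Méasson et al. (2009). Representations of information quantities by weighted testing errors are surveyed by Reid and Williamson (2011).
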